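# A Conditional Barrier to Efficient Sampling and Recovery of Overlapping Pulse Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

A pulse stream is a length-$N$ signal formed by convolving $S$ spikes with a pulse of $F$ samples. With unlimited computation, $O((S+F)\log N)$ random linear measurements determine such a signal stably. Hegde and Baraniuk, who proposed this rate, left open how to recover the signal efficiently when the pulses overlap. We show that no choice of measurements allows efficient stable recovery at this rate. The result assumes that sparse learning parity with noise, or Goldreich's XOR–MAJ generator, is subexponentially secure when its arity is a small power of its seed length.

There are three parts. First, we construct, unconditionally, a one-dimensional pulse whose streams approximate isometric copies of the outputs of these generators. Second, under either assumption and with $S=F=\sqrt N$, we prove that every stable scheme with a polynomial-size decoder needs $(S+F)N^{\Omega(1/\log\log N)}$ measurements for this pulse. This holds even if the pulse is known and the measurement matrix is designed for it. Stability means constant noise amplification under the first assumption, and any polynomial amplification under the second. Third, we obtain the same gap at the Nyquist rate for approximate blind deconvolution and, under the second assumption, for denoising.

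## I. Introduction

Compressive sensing of sparse vectors rests on two facts. The number of measurements can be nearly proportional to the number of degrees of freedom of the signal, and a polynomial-time algorithm can invert those measurements stably. The first fact extends to many richer signal models by a geometric argument. The second has to be established model by model. When random measurements prove hard to invert, the usual remedy is to design measurements that suit the decoder.

Hegde and Baraniuk [1] took up this program for *pulse streams* $z=x*h$, where $x$ has $S$ nonzero entries and the pulse $h$ has $F$. They argued that the sampling rate should scale with $S+F$ rather than with the sparsity $SF$ of $z$, and they proposed recovery algorithms for pulses that do not overlap. They named overlapping pulses as an open problem. They also observed that robust recovery with an arbitrary unknown pulse was open even from Nyquist-rate samples.

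In this paper we give conditional negative answers to both problems. Overlapping copies of a single pulse can look, to every efficient observer, like a signal with many more than $S+F$ degrees of freedom. The obstruction lies in the signals themselves, so redesigning the measurements cannot remove it.

First, we show how to write the output of a local pseudorandom generator into the spectrum of a pulse stream. The stream has far fewer spikes and pulse samples than the generator has output bits. This step uses no assumption.

Second, as our main result, we deduce lower bounds on the number of measurements $M$. They hold for $S=F=\sqrt N$ and a worst-case pulse, under any one of three assumptions stated precisely in Section II-B.

| Assumption (seed length $n$) | Noise amplification allowed | Decoder size allowed | Lower bound on $M/(S+F)$ |
|---|---|---|---|
| (A1) Noisy parity, arity $n^\gamma$, constant noise | any constant | polynomial | $N^{\Omega(1/\log\log N)}$ |
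| (A2) XOR–MAJ, arity $n^\gamma$ | any polynomial | polynomial | $N^{\Omega(1/\log\log N)}$ |
| (A3) Noisy parity, arity $\Theta(\log n)$, noise $n^{-\gamma}$ | any polynomial | quasi-polynomial | $2^{\Omega(\sqrt{\log N})}$ |

Each bound exceeds every power of $\log N$. With unlimited computation the ratio is $O(\log N)$, even when the pulse is unknown.

Third, we show that the difficulty persists when all $N$ samples are available. Efficient deconvolution must use more parameters than necessary by the same factor. Under (A2) or (A3), efficient denoising loses that factor in mean squared error.

Section II gives the definitions and assumptions. Section III presents the construction. Section IV contains the sampling theorems, and Section V treats Nyquist-rate recovery. Section VI discusses limitations and earlier work. The main proofs are in the appendices.

## II. Background

Throughout, $\|\cdot\|$ is the Euclidean norm (the operator norm for matrices), $\|x\|_0$ counts nonzero entries, and $\log$ has base 2. The letter $C$ denotes absolute constants.

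### A. Pulse streams and stable sampling

Write $*$ for circular convolution on $\mathbb R^N$, and let
$$
\mathcal M_S(h)=\{x*h:\|x\|_0\le S\},\qquad \mathcal M_{S,F}=\bigcup_{\|h\|_0\le F}\mathcal M_S(h).
$$
Our lower bounds concern $\mathcal M_S(h)$ for one pulse $h$ supported on the first $F$ samples. They therefore apply also to the blind model $\mathcal M_{S,F}$.

**Definition 1.** A vector $v$ is *$\epsilon$-admissible* for a model $\mathcal M$ if $\|v\|\le2$ and $\operatorname{dist}(v,\mathcal M)\le\epsilon$. A *sampling scheme with tolerance $\epsilon$* is a random pair consisting of a matrix $\Phi\in[-1,1]^{M\times N}$ and a decoder $\Delta$, such that every fixed $\epsilon$-admissible $v$ satisfies
$$
\Pr\big[\|\Delta(\Phi v)-v\|\le 1/10\big]\ge 2/3. \tag{1}
$$

This is a weak requirement. The decoder need not find $x$ or $h$, and its output need not be a pulse stream. A guarantee $\|\widehat v-v\|\le L\operatorname{dist}(v,\mathcal M)$, with noise amplification $L$, gives tolerance $1/(10L)$. Similarly, if $M\le N$, a guarantee $\|\widehat z-z\|\le N^{O(1)}\|e\|$ for all measurements $\Phi z+e$ with $z\in\mathcal M$ gives tolerance $N^{-O(1)}$.

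When computation is restricted, algorithms are Boolean circuits. They may use random bits and may depend arbitrarily on $h$ and $\Phi$. A circuit receives each real input rounded to a number of binary places of its choice, at most its size. It outputs binary fixed-point numbers. Designing the matrix and the circuit is free.

### B. Local pseudorandom generators

**Definition 2.** A *local generator* with seed length $n$ and even arity $d$ consists of:

- a set $\mathcal E$ of $k$ ordered $d$-tuples, each with distinct entries in $\{0,\dots,n-1\}$;
- a predicate $P:\{0,1\}^d\to\{\pm1\}$ that depends only on the Hamming weights of the two halves of its input;
- a noise rate $\tau\ge0$.

To produce an output in $\{\pm1\}^{\mathcal E}$, draw $w\in\{0,1\}^n$ uniformly, evaluate $P(w_{u_1},\dots,w_{u_d})$ for every $u\in\mathcal E$, and flip each result independently with probability $\tau$.

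For $0<\gamma\le1/4$, the generator is *$\gamma$-secure* if $d\le n^\gamma$, $k=\lceil n^{\gamma d}\rceil$, and no circuit of size $T=2^{n^{2\gamma}}$ distinguishes its output from uniform signs with advantage above $1/T$.

Taking $P$ to be parity gives sparse learning parity with noise [2]. Taking $P$ to be the parity of the first half times the majority of the second, with $\tau=0$, gives Goldreich's generator [3] with the XOR–MAJ predicate [4], [5]. We use the following assumptions, one at a time. Each asserts that, for some $\gamma$, a $\gamma$-secure generator of the stated kind exists for all large $n$.

- **(A1)** Parity, with $d=2\lfloor n^\gamma/2\rfloor$ and constant noise rate. This is assumed for every fixed $\tau\in(0,1/2)$, and $\gamma$ may depend on $\tau$.
- **(A2)** XOR–MAJ, with $d=2\lfloor n^\gamma/2\rfloor$ and $\tau=0$.
- **(A3)** Parity, with $d=2\lfloor\log n\rfloor$ and $\tau=n^{-\gamma}$.

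These are growing-arity forms of well-studied conjectures. Related assumptions with growing arity appear in [5] and [6]. For random $\mathcal E$ and small $\gamma$, the fastest attacks we know take time $\exp(n^{1-O(\gamma)})$. See [7]–[9] for algorithms and restricted lower bounds, mostly at smaller arity. The stronger conjectures that *every* expanding set $\mathcal E$ is secure have been refuted [10], [11]. We need only one secure set for each $n$.

## III. Pulse Streams That Imitate Noise

The following theorem holds for every local generator with the stated parameters, secure or not.

**Theorem 1.** *There is an absolute constant $a\ge2$ with the following property. Fix $0<\gamma\le1/4$, put $c=\gamma^2/144$, and let $n$ be sufficiently large. Take a local generator with $2\le d\le n$ and $k=\lceil n^{\gamma d}\rceil$. Take an integer $F$ with $n^{ad}\le F\le n^{3ad}$, and set $S=F$ and $N=F^2$.*

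*Then there are a pulse $h$ supported on the first $F$ samples, an integer $m\le F$, and an $N\times D$ matrix $U$ with orthonormal columns, where*
$$
D=mk\ \ge\ \frac{F\,e^{cd}}{(\log N)^{10}}, \tag{2}
$$
*such that the following holds. Let $b\in\{\pm1\}^D$ consist of $m$ independent outputs of the generator, and let $v(b)=Ub/\sqrt D$. With probability at least $0.98$,*
$$
\operatorname{dist}\big(v(b),\mathcal M_S(h)\big)\le\eta:=
\begin{cases}
\frac12N^{-\log N},&\tau\le e^{-cd},\\[2pt]
\frac12N^{-\log N}+20\sqrt\tau,&\text{otherwise.}
\end{cases} \tag{3}
$$

The proof is in Appendix A. If the generator is secure, $v(b)$ is indistinguishable from binary white noise in a subspace of dimension $D$. Yet it lies close to a stream with only $S+F=2F$ parameters. Three ingredients produce this effect.

**Cheap band selectors.** The pulse is a sum of $k$ narrowband tones, one for each tuple in $\mathcal E$. A spike train acts on it as a filter, multiplying each tone by a gain. We place the tones so that a filter with only $\operatorname{polylog}N$ taps can pass those tuples that have prescribed entries in prescribed positions, and stop the rest. The frequencies record the digits of each tuple together with their squares, so that one time delay measures a squared distance. Sums of squares play a similar role in Behrend's construction [12] and in matching vector codes [13].

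**Few selectors.** For all but an $O(e^{-cd})$ fraction of the tuples, both halves of the predicate's input are nearly balanced. On such inputs the predicate equals a real polynomial of small degree, which costs at most $\sqrt k$ selectors. Each remaining tuple costs one more. This interpolation idea was used by Daniely [6] for the hardness of learning halfspaces and by Alman and Williams [14] for matrix non-rigidity.

**Reuse of the pulse.** The pulse has many more than $k$ samples, so a single generator output would say nothing about $S+F$. We therefore place $m$ independent outputs in consecutive time blocks, all built from the same pulse.

## IV. Sampling Theorems

### A. Unlimited computation

We first record the rate against which the lower bound should be compared.

**Proposition 1.** *The model $\mathcal M_{S,F}$ has a sampling scheme with tolerance $1/100$ that uses $O((S+F)\log N)$ rescaled Gaussian measurements.*

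This is the rate of [1, Theorem 1]. The covering argument there normalizes the two factors rather than their convolution. The distinction matters when $\|x*h\|\ll\|x\|\|h\|$, so Appendix B gives a separate proof.

### B. Bounded computation

For the rest of the paper, *the secure setting* means the setting of Theorem 1 with a $\gamma$-secure generator and $n$ sufficiently large. Admissibility refers to $\mathcal M_S(h)$. A circuit is *feasible* if its size is at most $T_0=2^{n^{3\gamma/2}}$. Since $\log N=O(n^\gamma\log n)$, we have $T_0=N^{\omega(1)}$. Thus every polynomial-size family is eventually feasible.

**Theorem 2.** *In the secure setting, let $2\eta\le\epsilon\le1/10$.*

1. *Every sampling scheme with tolerance $\epsilon$ and a feasible decoder has*
$$
M\ \ge\ \frac{D}{C\log(N/\epsilon)}.
$$
2. *Suppose a feasible encoder maps signals to $R$ bits, and a feasible decoder reconstructs each $\epsilon$-admissible signal to accuracy $1/10$ with probability at least $2/3$. Then $R\ge D/2-1$.*

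The proof is in Appendix C. The first part allows an arbitrary real matrix, with measurements read to as many digits as the decoder can process. The second part covers nonlinear and adaptive acquisition.

**Corollary 1 (main result).** *Under the indicated assumption, for every sufficiently large $F$, with $S=F$ and $N=F^2$, there is a pulse $h$ of length $F$ such that sampling schemes for $\mathcal M_S(h)$ obey the following bounds.*

1. *Assume (A1) and fix $\epsilon\in(0,1/10]$ in advance. Tolerance $\epsilon$ with a polynomial-size decoder requires $M\ge(S+F)N^{\Omega(1/\log\log N)}$.*
2. *Assume (A2). The same bound holds for tolerance $N^{-\log N}$.*
3. *Assume (A3). Tolerance $N^{-\log N}$ with a decoder of size $2^{(\log N)^{O(1)}}$ requires $M\ge(S+F)2^{\Omega(\sqrt{\log N})}$.*

*The constants in $\Omega(\cdot)$ depend only on $\gamma$.*

*Proof.* Choose the largest $n$ with $n^{ad(n)}\le F$. Since $d(n+1)\le d(n)+2$, we also have $F\le n^{3ad(n)}$. Thus $\log N=\Theta(d\log n)$.

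In cases 1 and 2 this gives $d=\Theta(\log N/\log\log N)$. In case 1 take $\tau=(\epsilon/80)^2$, so that $2\eta\le\epsilon$ for large $N$. In case 2 we have $2\eta=N^{-\log N}$.

In case 3 we have $d=\Theta(\sqrt{\log N})$, $\tau\le e^{-cd}$, and $\log T_0=2^{\Omega(\sqrt{\log N})}$. In all three cases Theorem 2 and (2) give the claim, because $e^{cd}$ absorbs the logarithmic factors. ∎

Theorem 2 applies at other arities too. For example, secure generators of arity $\Theta(\log^s n)$, with $s\ge1$, give the factor $2^{\Omega((\log N)^{s/(s+1)})}$.

## V. Recovery from Nyquist-Rate Samples

### A. Deconvolution

Suppose that the whole signal is observed, and that we accept any spike train and any pulse that explain it approximately.

**Theorem 3.** *In the secure setting, suppose a feasible circuit has the following property. Given any $\eta$-admissible $v$, with probability at least $2/3$ it returns $x',h'\in\mathbb R^N$ such that*
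$$
\|x'*h'-v\|\le1/10,\qquad \|x'\|_0+\|h'\|_0\le R.
$$
*Then $R\ge D/(C\log N)$.*

Under (A2), for example, the inputs can be explained to within $N^{-\log N}$ by $S+F$ parameters. An efficient algorithm needs $(S+F)N^{\Omega(1/\log\log N)}$ parameters to explain them to within $1/10$.

### B. Denoising

Now suppose that we observe $z+\sigma\xi$, where $z\in\mathcal M_S(h)$ and $\xi$ is standard Gaussian. Exhaustive least squares over the $\binom NS$ subspaces has the familiar mean squared error $O(\sigma^2S\log N)$.

**Theorem 4.** *In the secure setting, suppose $\tau\le e^{-cd}$ and let $\sigma=4/\sqrt D$. For every feasible estimator $\widehat z$ there is a $z\in\mathcal M_S(h)$ with $\|z\|\le2$ and*
$$
\mathbb E\|\widehat z-z\|^2\ge\sigma^2D/4800.
$$

The condition on $\tau$ holds under (A2) and (A3). Both theorems are proved in Appendix C.

## VI. Discussion and Conclusions

Under any of (A1)–(A3), the number of degrees of freedom does not govern the rate at which overlapping pulse streams can be sampled and then recovered efficiently and stably. A positive result at rate $(S+F)\operatorname{polylog}N$ must restrict the signals, for instance through the pulse, the overlap, or the cancellation between pulses.

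The results have limits. They are conditional, and constant-arity assumptions would not suffice for our argument. The gap is almost polynomial, and it falls well short of showing that $SF$ measurements are needed. Whether the gap is $N^{\Omega(1)}$ remains open. The pulse is a designed one and the constants are very large, so nothing follows for typical pulses at practical sizes. Noiseless recovery in exact real arithmetic is outside our model of computation.

Several lines of work are related. Efficient guarantees for sparse blind deconvolution [15], [16] impose randomness or incoherence conditions. The guarantees for coherent dictionaries in [17] require the analysis coefficients of the signal to be compressible. Walk, Jung and Pfander [18] study how small $\|x*h\|$ can be relative to $\|x\|\|h\|$.

On the negative side, sparse approximation is NP-hard [19] and is hard to approximate under further assumptions [20], [21]. Those results require the algorithm to output a sparse vector. Closer to ours are [22] and [23], which give evidence that sparse regression with unrestricted output needs more samples when computation is limited. They concern random samples from a correlated design. Here the measurements can be chosen freely, the dictionary consists of the shifts of one vector, and the length of that vector is included in the benchmark $S+F$.

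The incompressibility of pseudorandom strings is classical. The smoothing step in Appendix C, which converts measurements into bits, follows Do Ba, Indyk, Price and Woodruff [24]. The new step is Theorem 1, which realizes such strings within a one-dimensional convolution model.

## Appendix A: Proof of Theorem 1

We work on $\mathbb Z$ until the last step, with $\widehat x(\omega)=\sum_t x(t)e^{-2\pi it\omega}$. Let $\Lambda_\ell$ be the probability density on $\mathbb R/\mathbb Z$ proportional to $\cos^{2\ell}(\pi\theta)$. Its normalizing integral is $\binom{2\ell}{\ell}4^{-\ell}\ge1/(2\ell+1)$. Since $\cos y\le e^{-y^2/2}$ for $|y|\le\pi/2$,
$$
\int_{\rho\le|\theta|\le1/2}\Lambda_\ell(\theta)\,d\theta\le(2\ell+1)e^{-\pi^2\rho^2\ell}. \tag{4}
$$
For $0<\rho,\zeta\le1/2$, the right side is at most $\zeta$ once $\ell\ge C\rho^{-2}\log(1/(\rho\zeta))$.

### 1. Band selectors

Fix integers $B\ge2$ and $1\le r\le B$. Set
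$$
q=4B^3,\qquad Q=2q^2,\qquad W=Q^{-2r-1},\qquad \zeta=2^{-B^3}.
$$
To each word $u\in\{0,\dots,B-1\}^r$ assign a frequency and a band:
$$
\omega_u=\frac1q\Big(1+\sum_{j=1}^r\big(u_jQ^{1-2j}+u_j^2Q^{-2j}\big)\Big),\qquad I_u=[\omega_u-W,\ \omega_u+W].
$$
A *cylinder* is a function $u\mapsto\mathbf 1[u_J=\alpha]$, where $J$ is a set of positions and $\alpha$ prescribes the entries there.

**Lemma 1.** *The bands are disjoint and lie in $(0,1/2)$. There is an $\ell=O(B^9)$ such that every cylinder has a real even filter $f$ with at most $2\ell+1$ nonzero entries, supported in $[-2\ell Q^{2r},2\ell Q^{2r}]$, for which $0\le\widehat f\le1$ and*
$$
\big|\widehat f(\omega)-\mathbf 1[u_J=\alpha]\big|\le\zeta\qquad\text{for all }u\text{ and all }\omega\in\pm I_u .
$$

*Proof.* Put $a_0=1$, $a_{2j-1}=u_j$ and $a_{2j}=u_j^2$, so that $\omega_u=q^{-1}\sum_{i=0}^{2r}a_iQ^{-i}$. For $\omega\in I_u$ and $0\le i\le2r$, we claim that
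$$
Q^i\omega\equiv a_i/q+e_i\pmod 1,\qquad |e_i|\le2/Q. \tag{5}
$$
The digits before position $i$ contribute integers, because $q$ divides $Q$. The later digits contribute at most $B^2/(q(Q-1))\le1/Q$. Finally, $Q^i|\omega-\omega_u|\le1/Q$. This proves (5). For $i=0$ the same estimates give $|\omega-1/q|\le 1/q^2$, so $I_u\subset(0,1/2)$.

Define the integer delay
$$
t=\sum_{j\in J}\big(Q^{2j}-2\alpha_jQ^{2j-1}+\alpha_j^2\big)\in[0,2Q^{2r}].
$$
By (5),
$$
t\omega\equiv\frac1q\sum_{j\in J}(u_j-\alpha_j)^2+E\pmod1,\qquad
|E|\le\frac2Q\sum_{j\in J}(1+\alpha_j)^2\le\frac{2B^3}{Q}=\frac1{4q}.
$$
Let $\rho=1/(4q)$. The main term is zero if $u_J=\alpha$, and otherwise lies in $[1/q,1/4]$. So the distance from $t\omega$ to $\mathbb Z$ is at most $\rho$ in the first case and at least $3\rho$ in the second.

Choose $\ell=O(B^9)$ so that (4) is at most $\zeta$, and put
$$
\kappa(\theta)=\int_{-2\rho}^{2\rho}\Lambda_\ell(\theta-y)\,dy.
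$$
This is a real even trigonometric polynomial of degree at most $\ell$, with values in $[0,1]$. It is at least $1-\zeta$ within distance $\rho$ of $\mathbb Z$, and at most $\zeta$ at distance $3\rho$ or more. The filter with $\widehat f(\omega)=\kappa(t\omega)$ has the required properties. Taking $J=\{1,\dots,r\}$ shows that distinct bands are disjoint. ∎

### 2. The pulse

**Lemma 2.** *For any set $\mathcal E$ of $k$ words there are a real sequence $h$ and a matrix $V$ with $k$ orthonormal columns, all supported in $[-B^{O(r)},B^{O(r)}]$, with the following property. Suppose that $b\in\{\pm1\}^{\mathcal E}$ is a linear combination of $p$ cylinders restricted to $\mathcal E$, and that the absolute values of the coefficients sum to at most $A$, where $A\ge1$. Then some real $x$, supported in the same interval, satisfies*
$$
\|x\|_0\le(2\ell+1)p,\qquad \|x*h-Vb\|\le10kA\zeta.
$$

*Proof.* Let $g$ be the unit-norm sequence with $\widehat g\propto\cos^{2\ell'}(\pi\omega)$. It is supported in $[-\ell',\ell']$, and $|\widehat g|^2=\Lambda_{2\ell'}$. By (4), we can choose $\ell'=B^{O(r)}$ so that its spectral energy outside $[-W,W]$ is at most $\zeta^2$. Define
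$$
\psi_u(t)=\sqrt2\,g(t)\cos(2\pi\omega_ut),\qquad h=\sum_{u\in\mathcal E}\psi_u .
$$

Truncating $\widehat g$ to $[-W,W]$ changes $\psi_u$ by at most $\sqrt2\zeta$ and leaves a vector with norm in $[1-\zeta,1]$. Normalize that vector and call it $\phi_u$. Then $\|\psi_u-\phi_u\|\le3\zeta$. The spectrum of $\phi_u$ lies in $\pm I_u$, so the $\phi_u$ are orthonormal.

Let $\Psi$ have columns $\psi_u$. Its singular values are within $3\sqrt k\,\zeta$ of one, and this quantity is less than one because $k\le B^B$. Hence $V=\Psi(\Psi^T\Psi)^{-1/2}$ has orthonormal columns supported in $[-\ell',\ell']$, and $\|V-\Psi\|\le3\sqrt k\,\zeta$.

Form $x$ by replacing each cylinder in the representation of $b$ by its filter from Lemma 1. Then $|\widehat x|\le A$ everywhere, and $|\widehat x-b_u|\le A\zeta$ on $\pm I_u$. By Parseval's identity,
$$
\|x*\psi_u-b_u\psi_u\|\le\|x*\phi_u-b_u\phi_u\|+2A\|\psi_u-\phi_u\|\le7A\zeta.
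$$
Sum over $u$ and add $\|(\Psi-V)b\|\le3k\zeta$. ∎

### 3. Representing a generator output

Let $\delta=\gamma/24$, so that $c=4\delta^2$. Call $y\in\{0,1\}^d$ *balanced* if the weight of each half is within $\delta d$ of $d/4$. For a tuple $u$, write $w_u=(w_{u_1},\dots,w_{u_d})$. In the next lemma, cylinders prescribe entries of tuples.

**Lemma 3.** *Fix $w\in\{0,1\}^n$ and $b\in\{\pm1\}^{\mathcal E}$. Call $u\in\mathcal E$ exceptional if $w_u$ is unbalanced or $b_u\ne P(w_u)$, and let $X$ be the number of exceptional tuples. Then $b$ is a linear combination of at most $\sqrt k+X$ cylinders, and the absolute values of the coefficients sum to at most $n^{4d}$.*

*Proof.* Let $Z$ be the set of integers within $\delta d$ of $d/4$. View $P$ as a function of the two weights and interpolate it on $Z\times Z$ by Lagrange's formula. If $Z$ is empty, use the zero polynomial. Substituting the two weights and reducing by $y_j^2=y_j$ gives
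$$
p(y)=\sum_{|J|\le4\delta d}p_J\prod_{j\in J}y_j,
$$
which agrees with $P$ on balanced inputs.

Each univariate Lagrange polynomial has magnitude at most $d^{d/2}$ on $\{0,\dots,d/2\}$. Thus $|p|\le d^{d+2}$ on the cube, and inclusion–exclusion gives $|p_J|\le2^dd^{d+2}$. Now
$$
p(w_u)=\sum_{|J|\le4\delta d}p_J\sum_{\alpha\in\{i:\,w_i=1\}^J}\mathbf 1[u_J=\alpha].
$$
The number of cylinders here is at most $(dn+1)^{4\delta d}\le n^{12\delta d}\le\sqrt k$.

For each exceptional $u$, add the cylinder that prescribes all of $u$, with coefficient $b_u-p(w_u)$. The resulting combination equals $b$ on $\mathcal E$. Its coefficients sum in absolute value to at most $2k\cdot2^dd^{d+2}\le n^{4d}$. ∎

### 4. Assembly

Take $B=\lceil2d\log n\rceil$, and write each entry of a tuple with $\lceil\log n/\log B\rceil$ digits in base $B$. Tuples become distinct words of length $r\le B$, and cylinders of tuples become cylinders of words. For large $n$ we have $B^r\le(nB)^d\le n^{3d}$.

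Apply Lemma 2 to these words. All supports lie in $[-L,L]$ for an integer $L=n^{O(d)}$, with an absolute implied constant. Put
$$
s=6(2\ell+1)ke^{-cd},\qquad m=\lfloor F/(100s)\rfloor.
$$
Fix the absolute constant $a\ge2$ so that $F\ge n^{ad}$ implies $F>4L$ and $F\ge200s$. Then $B\le\log N\le3aB$. Since $ke^{-cd}\ge\sqrt k$, we have $s\ge1$ and $m\le F$. Moreover,
$$
D=mk\ge\frac{Fe^{cd}}{1200(2\ell+1)},
$$
which gives (2) for large $n$ because $\ell=O(B^9)$.

Let $b'=b$ if $\tau\le e^{-cd}$. Otherwise let $b'$ be the concatenated outputs before the noise is applied. Each $w_u$ is uniform on $\{0,1\}^d$, so Hoeffding's inequality shows that it is unbalanced with probability at most $4e^{-cd}$. For each block of $b'$, Lemma 3 therefore uses at most
$$
\sqrt k+5ke^{-cd}\le6ke^{-cd}
$$
cylinders in expectation. Lemma 2 gives spike trains $x_0,\dots,x_{m-1}$ with $\mathbb E\|x_j\|_0\le s$. By Markov's inequality, they have at most $100ms\le S$ spikes in total with probability at least $0.99$.

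Shift $h$ by $L$ and $x_j$ by $L+jF$. Then $h$ is supported on the first $F$ samples. The $m$ convolutions occupy disjoint blocks of $\{0,\dots,N-1\}$, and no wraparound occurs. Let $U$ consist of $m$ copies of $V$, the $j$th shifted by $2L+jF$. Its columns are orthonormal. For $z=D^{-1/2}\sum_jx_j*h$, Lemma 2 gives
$$
\|z-v(b')\|\le10\sqrt k\,n^{4d}\,2^{-B^3}=2^{O(B)-B^3}\le\tfrac12N^{-\log N}
$$
for large $n$, since $(\log N)^2\le9a^2B^2$.

This proves the first case of (3). In the second case $\mathbb E\|v(b)-v(b')\|^2=4\tau$, so $\|v(b)-v(b')\|\le20\sqrt\tau$ with probability at least $0.99$. ∎

## Appendix B: Proof of Proposition 1

We use the following standard bound [25], [26].

**Sign-pattern bound.** *Any $p\ge1$ real polynomials of degree at most 4 in $R$ variables realize at most $(Cp)^R$ sign patterns in $\{-,0,+\}^p$.*

The proof follows the small-ball method [27]. For $z,z'\in\mathcal M_{S,F}$, consider the set
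$$
\{\varphi\in\mathbb R^N:\ \langle\varphi,z-z'\rangle^2\ge\|z-z'\|^2\}.
$$
Its standard Gaussian measure is at least $0.31$. There are at most $N^{2(S+F)}$ choices for the supports of the four factors. Given the supports, the defining inequality has degree 4 in $2(S+F)$ parameters. These sets therefore cut out at most $(CNp)^{2(S+F)}$ subsets of any $p$ points, and their VC dimension is $O((S+F)\log N)$.

Let $\Phi$ have $M=\lceil C(S+F)\log N\rceil$ independent standard Gaussian rows. By the Vapnik–Chervonenkis uniform convergence theorem, with probability at least $0.9$ each of the sets contains at least $M/4$ rows. On that event,
$$
\|\Phi(z-z')\|\ge\tfrac12\sqrt M\,\|z-z'\|\qquad\text{for all }z,z'\in\mathcal M_{S,F}.
$$

Put $\epsilon=1/100$. The decoder returns any $\widehat z\in\mathcal M_{S,F}$ with $\|\Phi\widehat z-\Phi v\|\le2\epsilon\sqrt M$. For a fixed admissible $v$, choose $z$ in the model with $\|v-z\|\le1.1\epsilon$. By Gaussian concentration, this $z$ meets the decoder's constraint with probability at least $0.9$. When both events occur, $\|\widehat z-z\|\le8\epsilon$, and so $\|\widehat z-v\|<1/10$. Finally, rescale $\Phi$ to have entries in $[-1,1]$. ∎

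## Appendix C: Proofs of Theorems 2–4

Call a circuit *small* if its size is $T_0^{O(1)}$, with an absolute exponent. For large $n$, small circuits have size at most $T$. We call $b$ *generated* if it is drawn as in Theorem 1.

We first deal with real constants. Every linear threshold function of $L$ bits has a representation with integer weights of $O(L\log L)$ bits [28]. Comparing a fixed real affine function of some bits with a binary number is a threshold function of all the bits involved. By binary search, a small circuit can therefore compute any of the bounded affine functions below, exactly rounded to as many as $T_0$ places. In particular, it can compute the rounded entries of $v(b)$ from $b$.

**Lemma 4.** *Suppose a small randomized circuit maps $b$ to $\widehat v$, and that $\|\widehat v-v(b)\|\le1/5$ with probability at least $0.6$ for generated $b$. Put $\widehat b=\operatorname{sign}(U^T\widehat v)$, with $\operatorname{sign}(0)=1$. Then, for uniform $b$, the strings $\widehat b$ and $b$ differ in at most $D/16$ positions with probability at least $1/2$. Consequently, $\widehat b$ has at least $2^{D/2-1}$ possible values.*

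*Proof.* Replace the $m$ blocks of a generated string by uniform blocks, one at a time. The other blocks and any random bits can be hard-wired, so each replacement changes the acceptance probability of a small circuit by at most $1/T$. The total change is at most $m/T\le0.01$.

Apply this to the circuit that estimates $\|\widehat v-v(b)\|$ to within $0.01$ and accepts if the estimate is at most $0.22$. It accepts uniform $b$ with probability at least $0.59$. On acceptance,
$$
\|U^T\widehat v-b/\sqrt D\|^2\le\|\widehat v-v(b)\|^2\le1/16.
$$
Each wrong sign contributes at least $1/D$ to the left side, which proves the first claim.

A Hamming ball of radius $D/16$ has at most $2^{D/2}$ points, since the binary entropy of $1/16$ is below $1/2$. The balls around the possible values of $\widehat b$ cover at least half of the cube, which proves the second claim. ∎

### Proof of Theorem 2

For part 2, apply the encoder and then the decoder to $v(b)$. For generated $b$, this succeeds with probability at least $0.98\cdot\frac23>0.65$. Fix the random bits so that this remains true. There are then at most $2^R$ outputs, and Lemma 4 gives $R\ge D/2-1$.

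For part 1, we may assume $M\le N$, since $D\le N$. Let $\beta=\epsilon/(2\sqrt N)$, and let $\xi$ be uniform on $[-\beta,\beta]^N$. Then $\|\xi\|\le\epsilon/2$, so $v(b)+\xi$ is $\epsilon$-admissible whenever (3) holds. By (1) and averaging, some fixed pair $(\Phi,\Delta)$ satisfies
$$
\Pr_{b,\xi}\big[\|\Delta(\Phi(v(b)+\xi))-v(b)\|\le0.15\big]\ge0.65 \tag{6}
$$
for generated $b$.

Let the rows of $G$ be an orthonormal basis for the row space of $\Phi$. Let $\mu$ be the largest power of two not exceeding $\beta/(100N)$. Round the entries of $Gv(b)$ to multiples of $\mu$, and call the result $y(b)$. This vector takes at most $(5/\mu)^M$ values. Define
$$
v'(b)=v(b)+G^T\big(y(b)-Gv(b)\big).
$$
Since $\Phi G^TG=\Phi$, we have $\Phi v'(b)=\Phi G^Ty(b)$. Also $\|v'(b)-v(b)\|_1\le\sqrt{NM}\,\mu\le N\mu$.

For each $b$, the uniform distributions on the cubes centered at $v(b)$ and $v'(b)$ are within total variation distance $N\mu/(2\beta)\le0.005$. Hence (6) shows that
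$$
\widehat v=\Delta\big(\Phi G^Ty(b)+\Phi\xi\big)
$$
is within $0.15$ of $v(b)$ with probability at least $0.64$. Fix a value of $\xi$ for which this remains true.

Now $\widehat v$ is computed from $b$ by a small circuit, and it depends only on $y(b)$. Lemma 4 gives $(5/\mu)^M\ge2^{D/2-1}$. Since $\log(5/\mu)=O(\log(N/\epsilon))$, the bound follows. ∎

### Proof of Theorem 3

Run the circuit on $v(b)$. Set $\widehat v=x'*h'$ if the output meets the sparsity bound, and set $\widehat v=0$ otherwise. This is a small circuit. For generated $b$, it is within $1/10$ of $v(b)$ with probability at least $0.65$.

We may assume $1\le R\le2N$. The nonzero entries of $(x',h')$ lie in one of at most $(2N)^R$ sets of $R$ positions. For each set, the $D\le N$ entries of $U^T(x'*h')$ are quadratic polynomials in $R$ variables. By the sign-pattern bound, $\widehat b$ takes at most $(CN)^{2R}$ values. Lemma 4 gives $(CN)^{2R}\ge2^{D/2-1}$, and the claim follows. ∎

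### Proof of Theorem 4

Since $\sigma^2D=16$, the claimed lower bound equals $1/300$. Suppose that it fails. By Markov's inequality, the estimator then has error at most $1/10$ with probability at least $2/3$, for every $z\in\mathcal M_S(h)$ with $\|z\|\le2$.

Give the estimator the input $v(b)+\sigma\xi$. When (3) holds, this input is within total variation distance $\eta/\sigma\le0.01$ of $z+\sigma\xi$ for such a $z$. A small circuit can sample the rounded input to within a further $0.01$, by evaluating the Gaussian quantile function to sufficient precision. For generated $b$, the output is therefore within $1/10+\eta\le1/5$ of $v(b)$ with probability at least $0.63$.

Apply Lemma 4 and return to exact Gaussian noise. We obtain a rule that, for uniform $b$, observes $v(b)+\sigma\xi$ and guesses $b$ to within Hamming distance $D/16$ with probability at least $0.49$. Choosing a random point of the ball around this guess recovers $b$ exactly with probability at least $0.49\cdot2^{-D/2}$.

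On the other hand, $b+4U^T\xi$ is a sufficient statistic for $b$. Its coordinates are independent, and the best exact guess is its sign vector. Each sign is correct with probability $\Pr[\mathcal N(0,1)\le1/4]<0.6$. Thus $0.49\le(0.6\sqrt2)^D$, which is false for large $D$. ∎
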